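# Learning Where to Abstain on a Stream That Cannot Be Predicted

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noisy generative process of Zhang et al. (2023), a hidden selector splits the data into an informative part, where labels mostly follow a hidden predictor, and an uninformative part, where they are mostly coin flips. Those authors recover the selector from i.i.d. data by first learning the predictor. We ask whether the selector can be learned on an arbitrary stream, where even a linear predictor cannot be. The answer depends on whether the covariates react to past labels. If they do not, the predictor class needs only finite VC dimension. If they do, it needs finite Littlestone dimension on the regions where selectors disagree. For both kinds of stream we classify every pair of classes: the minimax number of mistakes in $T$ rounds is $O(1)$, $\Theta(\log T)$, or exactly $T/2$. For covariates that do not react, we also find the minimax rate up to universal constants. The dimensions of the two classes enter it as a product.

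## 1 Introduction

A trader must decide whether today's market is predictable before seeing today's return. A clinic must decide whether a routine gene panel suits a patient before the outcome is known. Zhang et al. (2023) model such decisions with a predictor $f^*\in\mathcal F$ and a selector $g^*\in\mathcal G$ that marks where the labels carry a strong signal. The selector is never observed. They learn it from the errors of an accurate estimate of $f^*$, which an i.i.d. sample provides.

In these applications the covariates arrive over time and need not be i.i.d. An accurate predictor may then be out of reach. Let $\mathcal F$ be the thresholds on $[0,1]$, and let the covariates be the steps of a binary search for a uniformly random threshold. Even without noise, every predictor errs on half of the rounds. Can one still learn where to abstain?

In this example one can. Suppose that either all labels are noiseless or all are coin flips, and that the covariates were fixed before any coin was flipped. After a few rounds, the learner checks whether some threshold fits the past. Noiseless labels always pass this check, and coin flips soon fail it. Now suppose instead that the covariates may react to the labels. The environment can then run its binary search on the coin flips, and the two cases produce streams with the same law. This kind of feedback is present whenever past outcomes are used as features, as in the volatility experiment of Zhang et al.

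We determine how far this distinction goes. For every pair $(\mathcal F,\mathcal G)$ and both kinds of stream, we find how the minimax number of mistakes grows with $T$. In ordinary online classification, the same classes are learnable against oblivious and adaptive environments. Here the difference can be $O(1)$ mistakes against $T/2$.

We also find the exact price of not knowing the predictor. Let $\mathcal F$ have VC dimension $d$, let $\mathcal G$ have Littlestone dimension $L$, and let $\lambda$ be the noise gap. For covariates fixed in advance and long enough horizons, the worst-case number of mistakes is of order
$$
\frac{L\log(T/L)}{\lambda^2}+\frac{L\,d\,\log(1/\lambda)}{\lambda}.
$$
The first term is paid even when $f^*$ is known. The second is the price of the unknown predictor, and it does not grow with $T$. Each occasion on which the covariates may react to the labels costs about $d/\lambda$ further mistakes.

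## 2 Related work

**Learning with uninformative data.** Our noise model is that of Zhang et al. (2023), and our basic test is their selector loss with weight $\beta=3$. Their guarantees, like the conditional risk bounds of Zhang et al. (2025), assume i.i.d. samples. Deciding from one batch whether a class explains the labels is studied as refutation by Vadhan (2017) and as estimation of learnability by Kong and Valiant (2018).

**Online learning with noisy labels.** Ben-David, Pál and Shalev-Shwartz (2009) bound mistakes against clean labels under bounded noise. The closest sequential work is that of Wu, Grama and Szpankowski (2023), who treat general noise kernels through pairwise tests. The revised version of that paper obtains the optimal rate for finite classes by aggregating pairwise likelihood ratios. Coding $(f,g)$ as the three-valued hypothesis $f\cdot\mathbb 1\{g=1\}$ places our problem in their framework. This gives $O(\lambda^{-2}\log(|\mathcal F||\mathcal G|))$ mistakes, or $O(\lambda^{-2}(\mathrm{Ldim}\,\mathcal F+L)\log T)$ after the usual covering. These bounds can be smaller than ours when $\mathrm{Ldim}\,\mathcal F$ is small, but they are vacuous already for thresholds.

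**Sequential prediction beyond Littlestone classes.** VC dimension suffices for prediction if the covariates are shown in advance (Ben-David, Kushilevitz and Mansour, 1997). It also suffices if the learner may abstain freely on points injected into an i.i.d. stream (Goel et al., 2023; Yu and Blanchard, 2026). Our learner sees nothing in advance, and our streams need not have an i.i.d. part.

**Estimation by testing.** Building estimators from pairwise tests goes back to Le Cam and Birgé (see Birgé, 2006). Posteriors built from such tests appear in Baraud and Birgé (2020), Baraud (2021), and Khribch and Alquier (2026). Ours is a quantal response equilibrium (McKelvey and Palfrey, 1995), analysed by a change of measure as in T. Zhang (2006). We combine it with a known way of making mistake-bound learners tolerate false feedback (Cesa-Bianchi et al., 1996; Auer and Long, 1999). One lower bound uses the soft covering idea of Wyner (1975). The product $Ld$ resembles the cost of delayed feedback (Weinberger and Ordentlich, 2002), although no label is delayed here.

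## 3 Problem formulation

Fix nonempty classes $\mathcal F,\mathcal G\subseteq\{\pm1\}^{\mathcal X}$, a gap $\lambda\in(0,\frac12)$ and a horizon $T$, all known to the learner.

**Definition 1 (Noisy Stream).** An *instance* consists of $f^*\in\mathcal F$, $g^*\in\mathcal G$ and a function $\mu:\mathcal X\to[0,1]$ with
$$
\mu(x)\ge\tfrac12+\lambda\ \text{ if } g^*(x)=+1,\qquad \mu(x)\le\tfrac12-\lambda\ \text{ if } g^*(x)=-1 .
$$
In round $t$, the environment shows $x_t$, the learner announces $\hat g_t\in\{\pm1\}$, and then $y_t$ is revealed. Using fresh randomness, $y_t$ is set to $f^*(x_t)$ with probability $\mu(x_t)$ and to a fair coin flip otherwise.

In the notation of Zhang et al. (2023), $\mu(x)$ is $\mathbb P[z=1\mid x]$ and $\lambda$ is $\bar\lambda$.

**Assumption 1 ($R$ Batches).** The rounds form at most $R$ consecutive batches. At the start of a batch, the environment fixes its length and all its covariates. It may use the instance, the whole past and its own randomness. The learner is not told where batches begin.

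We call the stream *exogenous* if $R=1$ and *adaptive* if $R=T$. Any covariate process that is independent of the label noise is exogenous.

**Problem 1 (Sequential Abstention).** Determine
$$
\mathcal M_{T,R}(\mathcal F,\mathcal G)=\inf_{\text{learner}}\ \sup_{\text{instance, environment}}\ \mathbb E\sum_{t=1}^T\mathbb 1\{\hat g_t\ne g^*(x_t)\},
$$
where the learner may be randomized.

The predictor class matters only where two selectors disagree.

**Definition 2 (Disputed Class).** For $g'\in\mathcal G$, let $\mathcal P_{g'}$ consist of the restrictions of all $f\in\mathcal F$ to the sets $\{g=+1,\ g'=-1\}$, for all $g\in\mathcal G$. Put
$$
v=\sup_{g'}\mathrm{VC}(\mathcal P_{g'}),\qquad \ell=\sup_{g'}\mathrm{Ldim}(\mathcal P_{g'}).
$$

These are dimensions of classes of partial functions (Alon et al., 2021). A labelled sequence is *realizable* if one member of the class is defined at all its points and gives its labels. The VC dimension is the largest size of a set whose labelings are all realizable. The Littlestone dimension is the largest depth of a complete binary tree whose paths are all realizable, where each internal node carries a point and its two outgoing edges carry $+1$ and $-1$. We have $v\le\mathrm{VC}(\mathcal F)$ and $\ell\le\mathrm{Ldim}(\mathcal F)$, with equality when $\mathcal G$ contains both constant functions.

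## 4 Our method

An *expert* $e$ outputs a sign $e_t$ that depends only on $x_1,\dots,x_t$. Let $L=\mathrm{Ldim}(\mathcal G)$, with $1\le L\le T$. We use a set $\mathcal E$ of experts with
$$
\log|\mathcal E|\le H:=\min\{\log|\mathcal G|,\ L\log(eT/L)\}.
$$
On every covariate sequence, the sign sequences produced by $\mathcal E$ are exactly those produced by $\mathcal G$. One can take either $\mathcal G$ itself or the standard cover recalled in Lemma 1.

### 4.1 Comparing two selectors

**Definition 3 (Match Score).** A set $B$ of rounds *passes* if $\sum_{t\in B}y_tf(x_t)\ge|B|/2$ for some $f\in\mathcal F$. Otherwise it *fails*. Let $\psi(B)=|B|$ if $B$ passes and $\psi(B)=-|B|$ if it fails. For sign sequences $e,e'$ and an interval $I$ of rounds, define
$$
A_I(e,e')=\psi(\{t\in I:e_t>e'_t\})-\psi(\{t\in I:e_t<e'_t\}).
$$
Let $\mathrm{dist}_I(e,e')$ be the number of rounds of $I$ at which $e$ and $e'$ differ.

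Thus $B$ passes when, for some predictor, selecting all of $B$ has no larger selector loss at $\beta=3$ than rejecting it.

We compare experts only with one another. The rounds on which an expert differs from a learner that updates continually depend on past labels. Testing those rounds would create the same feedback that defeats the check in the introduction.

### 4.2 Equilibrium weights

The matrix $A_I$ is antisymmetric, but it need not be a difference of individual scores. We therefore score each expert against the distribution that is being computed.

**Definition 4 (Equilibrium).** For a positive distribution $\pi$ on $\mathcal E$, let $\mathrm{Eq}(\pi,I)$ be the distribution $\rho$ satisfying
$$
\rho(e)\ \propto\ \pi(e)\exp\Big(\gamma\sum_{e'}A_I(e,e')\rho(e')\Big),\qquad \gamma=\lambda^2/512 .
$$
It exists and is unique by Lemma 7. For empty $I$ it equals $\pi$.

### 4.3 The committee

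The weights serve only to locate likely mistakes. Decisions are made by a committee that changes rarely. This keeps the cost of $\mathcal F$ from being multiplied by $\log T$.

For a class $V$, let $V_{x,a}$ be its members that take the value $a$ at $x$. Let $\mathrm{SOA}_V(x)$ be a sign $a$ that maximizes $\mathrm{Ldim}(V_{x,a})$, where $\mathrm{Ldim}(\emptyset)=-1$ (Littlestone, 1988).

The *committee* is a partition of $\mathcal G$ into weighted cells. It starts as the single cell $\mathcal G$ with weight one. Its *vote* $h(x)$ is the weighted majority of the signs $\mathrm{SOA}_V(x)$. When a point $x$ is *reported*, every cell with $\mathrm{SOA}_V(x)=h(x)$ is replaced by the nonempty sets among $V_{x,+1}$ and $V_{x,-1}$. Each new cell gets a quarter of the old weight.

**Algorithm 1 (Equilibrium Abstention).**

*Input:* an integer $D\ge1$. Put $\kappa=1200\,\lambda^{-1}\log(1/\lambda)$ and $b=\gamma^{-1}\log 8+2\kappa D$.

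Start with $\pi$ uniform on $\mathcal E$ and $s=1$. For $t=1,\dots,T$:

1. Announce the vote $\hat g_t=h(x_t)$ and observe $y_t$.
2. Compute $\rho=\mathrm{Eq}(\pi,[s,t])$. For $\tau\in[s,t]$, put $p_\tau=\rho\{e:e_\tau\ne h(x_\tau)\}$.
3. If $\sum_\tau p_\tau\ge10b$, end the current *epoch*:
   - draw $\tau$ with probability proportional to $p_\tau$, and report $x_\tau$;
   - replace $\pi$ by $\frac12\rho+\frac12\mathrm{Eq}(\pi,[s,t-1])$, and set $s=t+1$.

## 5 Theoretical results

**Main Result (Informal).** On exogenous streams, the selector is learnable exactly when $\mathrm{Ldim}(\mathcal G)$ and $v$ are finite. On adaptive streams, $\ell$ takes the place of $v$. Algorithm 1 attains the minimax rate on exogenous streams.

Below, $\lesssim$ and $\asymp$ hide universal constants only. All proofs are in the appendix.

**Theorem 1 (Mistake Bound).** *Let $1\le L=\mathrm{Ldim}(\mathcal G)\le T$. If $D\ge v$, then for every $R$ the expected number of mistakes of Algorithm 1 is*
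$$
\lesssim\ \frac{H}{\lambda^2}+\frac{(L+R)\,D\log(1/\lambda)}{\lambda}.
$$
*If $D\ge\ell$, the same bound holds on adaptive streams with $L$ in place of $L+R$.*

**Remark 1.** The algorithm does not need to know $R$. It accesses $\mathcal F$ only by asking whether some predictor has training error at most $1/4$ on a set of past rounds.

Let $\mathcal M^*_{T,R}(d,L)$ be the supremum of $\mathcal M_{T,R}(\mathcal F,\mathcal G)$ over all pairs with $\mathrm{VC}(\mathcal F)\le d$ and $\mathrm{Ldim}(\mathcal G)\le L$.

**Theorem 2 (Minimax Rate).** *For all $d,L\ge1$, $\lambda\in(0,\frac12)$ and $T\ge L/\lambda^3$,*
$$
\mathcal M^*_{T,1}\ \asymp\ \min\Big\{T,\ \frac{L\log(T/L)}{\lambda^2}+\frac{L\,d\log(1/\lambda)}{\lambda}\Big\}.
$$
*Moreover, for $1\le R\le T$,*
$$
\mathcal M^*_{T,1}+\min\Big\{T,\frac{Rd}{\lambda}\Big\}\ \lesssim\ \mathcal M^*_{T,R}\ \lesssim\ \mathcal M^*_{T,1}+\min\Big\{T,\frac{Rd\log(1/\lambda)}{\lambda}\Big\}.
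$$

**Remark 2.** The product arises because a VC class can make informative labels look uninformative for a stretch of rounds, and can do so repeatedly. The covariates of the next stretch reveal the previous disguise, but only after its mistakes have been made. With feedback, the environment can also supply a false explanation after each uninformative stretch. The next covariates then reveal nothing.

The next theorem applies to every individual pair of classes.

**Theorem 3 (Trichotomy).** *Fix $\lambda$, $\mathcal F$ and $\mathcal G$, and let $L=\mathrm{Ldim}(\mathcal G)$. As a function of $T$,*
$$
\mathcal M_{T,1}(\mathcal F,\mathcal G)=\begin{cases}O(1)&\text{if } v<\infty \text{ and } \mathcal G\text{ is finite},\\ \Theta(\log T)&\text{if } v<\infty,\ L<\infty\text{ and }\mathcal G\text{ is infinite},\\ T/2&\text{if } v=\infty\text{ or }L=\infty.\end{cases}
$$
*The same statement holds for $\mathcal M_{T,T}(\mathcal F,\mathcal G)$ with $\ell$ in place of $v$.*

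Both the separation and the product occur for linear predictors.

**Corollary 1 (Halfspaces).** *Let $\mathcal X=\mathbb R^d\times\mathcal X'$. Let $\mathcal F$ be the halfspaces in the first factor, and let $\mathcal G$ be any class on the second factor with $1\le L=\mathrm{Ldim}(\mathcal G)\le T$. Then, for a constant $C_\lambda$ depending only on $\lambda$,*
$$
\tfrac12\min\{T,dL\}\le\mathcal M_{T,1}\le C_\lambda(dL+H),\qquad \mathcal M_{T,T}=T/2 .
$$
*There is also a random exogenous stream of noiseless informative points on which every online predictor of the labels makes $T/2$ mistakes in expectation.*

## 6 Conclusion and Future Work

A learner can find out where the labels follow a rule without ever being able to predict them. For predictor classes such as halfspaces, this depends on the covariates not reacting too often to the labels.

Three matters remain open. Our bounds on the feedback term differ by a factor $\log(1/\lambda)$. On adaptive streams we determine the growth in $T$, but not the best dependence on $\ell$. Finally, Algorithm 1 enumerates the experts, so it is not computationally efficient in general.

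## References

- N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
- P. Auer, P. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 1999.
- Y. Baraud. From robust tests to Bayes-like posterior distributions. arXiv:2107.12011, 2021.
- Y. Baraud, L. Birgé. Robust Bayes-like estimation: Rho-Bayes estimation. *Annals of Statistics*, 2020.
- S. Ben-David, E. Kushilevitz, Y. Mansour. Online learning versus offline learning. *Machine Learning*, 1997.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP Probabilités et Statistiques*, 2006.
- N. Cesa-Bianchi, Y. Freund, D. Helmbold, M. Warmuth. On-line prediction and conversion strategies. *Machine Learning*, 1996.
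- S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. NeurIPS, 2023.
- E. M. Khribch, P. Alquier. Robust Bayesian inference via variational approximations of generalized rho-posteriors. arXiv:2601.07325, 2026.
- W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- R. McKelvey, T. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 1995.
- S. Vadhan. On learning vs. refutation. COLT, 2017.
- M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Information Theory*, 2002.
- C. Wu, A. Grama, W. Szpankowski. Robust online classification: from estimation to denoising. arXiv:2309.01698, 2023. Revised as *Robust online denoising: sharp Hellinger and margin rates*.
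- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Information Theory*, 1975.
- J. Yu, M. Blanchard. Distribution-free sequential prediction with abstentions. arXiv:2602.17918, 2026.
- T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Information Theory*, 2006.
- Y. Zhang, S. Zheng, M. Dalirrooyfard, P. Wu, A. Schneider, A. Raj, Y. Nevmyvaka, C. Chen. Learning to abstain from uninformative data. arXiv:2309.14240, 2023.
- Y. Zhang, J. Lin, F. Li, S. Zheng, A. Raj, A. Schneider, Y. Nevmyvaka. Reweighting improves conditional risk bounds. TMLR; arXiv:2501.02353, 2025.

## A Theoretical Details

### A.1 Preliminaries

Logarithms are natural. Write $\mu_\pm=\frac12\pm\lambda$ and $\rho[\phi]=\sum_e\rho(e)\phi(e)$. We identify a function on $\mathcal X$ with its sequence of values on the covariates. Put $\binom n{\le k}=\sum_{i\le k}\binom ni$, which is at most $(en/k)^k$ for $1\le k\le n$.

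We use four standard facts.

- **Sauer's lemma.** A class of VC dimension at most $k$ has at most $\binom n{\le k}$ patterns on $n$ points.
- **Hoeffding's lemma.** A random sign $\sigma$ satisfies $\mathbb E\exp(\theta(\sigma-\mathbb E\sigma))\le\exp(\theta^2/2)$.
- **Ville's inequality.** A nonnegative supermartingale started at one ever reaches $z$ with probability at most $1/z$.
- **Fano's inequality.** A uniform index in $[N]$ is recovered from data with probability at most $(\mathcal I+\log2)/\log N$, where $\mathcal I$ is their mutual information.

For a nonempty total or partial class $V$ of finite Littlestone dimension,
$$
\mathrm{Ldim}\big(V_{x,-\mathrm{SOA}_V(x)}\big)<\mathrm{Ldim}(V).\tag{1}
$$
Otherwise two trees of depth $\mathrm{Ldim}(V)$ could be joined below $x$.

**Lemma 1 (Experts; Ben-David, Pál and Shalev-Shwartz, 2009).** *Let a total or partial class have Littlestone dimension at most $k$. There are $\binom n{\le k}$ experts such that the labels of every realizable sequence of length $n$ are produced by one of them. If the class is total, every sequence produced by an expert is realizable.*

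*Proof.* Index the experts by sets $S\subseteq[n]$ with $|S|\le k$. Expert $S$ keeps the subclass $V$ consistent with its own past outputs. It outputs $-\mathrm{SOA}_V(x_t)$ if $t\in S$ and some member of $V$ gives that sign. Otherwise it outputs $\mathrm{SOA}_V(x_t)$. For a total class, $V$ never becomes empty. By (1), SOA makes at most $k$ errors when fed a realizable sequence. The expert indexed by the rounds of those errors reproduces the sequence. ∎

Call a report of $x$ *false* if $h(x)=g^*(x)$ when it is made.

**Lemma 2 (Committee).** *If $E$ reports are false, there are at most $5(L+E)$ reports in all.*

*Proof.* Each report multiplies the total weight by at most $3/4$. When the cell containing $g^*$ loses weight, either the report is false or, by (1), the dimension of that cell drops. So after $n$ reports, $4^{-(L+E)}\le(3/4)^n$. ∎

### A.2 Proof of the lower bounds in Theorem 2

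We draw the instance at random, which is enough for a minimax lower bound. A stream that is too long is truncated. One that is too short is padded within its last batch.

For laws on $\{\pm1\}$ with means $u$ and $u'$, the $\chi^2$-divergence of the first from the second is $(u-u')^2/(1-u'^2)$. It bounds the KL divergence from above.

**Lemma 3 (Stars).** *Let $N\ge4$ and $a\in\{\pm1\}$. Suppose that $g_1,\dots,g_N\in\mathcal G$ and points $z_1,\dots,z_N$ satisfy $g_i(z_j)=a$ exactly when $i\ne j$. Put $\chi=4\lambda^2/(1-\mu_a^2)$, and let $k\ge1$ be an integer with $k\chi\le\frac14\log N$. Fix $f^*$, draw $g^*$ uniformly among the $g_i$, put $\mu=\frac12+\lambda g^*$, and show each $z_j$ exactly $k$ times. Then every learner makes at least $k/8$ mistakes in expectation.*

*Proof.* Suppose $g^*=g_i$ and there are fewer than $k/2$ mistakes. Then $z_i$ is the only point at which the learner answered $-a$ more than $k/2$ times, so $i$ can be recovered.

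The law of the labels under $g_i$ has KL divergence at most $k\chi$ from the law obtained with $\mu\equiv\mu_a$. Hence the mutual information between $i$ and the labels is at most $k\chi$. By Fano's inequality, recovery has probability at most $3/4$. ∎

Let $Q$ be the law of $m$ independent signs of mean $\mu_-$. It is the label law on $m$ uninformative points with $f^*\equiv+1$ and $\mu\equiv\mu_-$.

**Definition 5 (Disguise).** A *disguise* of length $m$ consists of

- a set $\mathcal C\subseteq\{\pm1\}^m$ of VC dimension at most $d$ that contains the all-plus word, and
- a finitely supported distribution $\Pi$ on pairs $(c,\mu)\in\mathcal C\times[\mu_+,1]^m$.

Draw $(c,\mu)\sim\Pi$ and then independent signs with means $c(i)\mu(i)$. Let $P$ be the law of these signs. The *error* of the disguise is $\mathrm{TV}(P,Q)$.

**Lemma 4 (Exact Disguise).** *There is a disguise of error zero and length at least $3d/(32\lambda)$.*

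*Proof.* Let $\nu_r$ be the law of a sign that equals $-1$ with probability $r$. Put
$$
p=\tfrac14-\tfrac\lambda2,\qquad q=\tfrac14+\tfrac\lambda2,\qquad\epsilon=\lambda/q,\qquad n=\lfloor(1-p)/\epsilon\rfloor .
$$
Since $(1-p)q\ge\max\{\lambda,3/16\}$, we have $n\ge1$ and $n\ge3/(32\lambda)$.

An informative point with $c(i)=+1$ can have label law $\nu_0$ or $\nu_p$. One with $c(i)=-1$ can have label law $\nu_1$. We write $\nu_q^{\otimes n}$ as a mixture of products of these laws, each containing $\nu_1$ at most once.

For $S\subseteq[n]$, let $P_S$ be the product with factor $\nu_0$ on $S$ and $\nu_p$ elsewhere. Since $\nu_q=\frac qp(\nu_p-\epsilon\nu_0)$,
$$
\nu_q^{\otimes n}=(q/p)^n\sum_{S\subseteq[n]}(-\epsilon)^{|S|}P_S.\tag{2}
$$
For $S$ of odd size, let $i=\min S$, and let $P'_S$ be $P_S$ with its $i$-th factor replaced by $\nu_1$. Since $\nu_p=p\nu_1+(1-p)\nu_0$,
$$
-P_S=\frac{pP'_S-P_{S\setminus\{i\}}}{1-p}.
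$$
Substitute this into (2) for every odd $S$. Each even set $S'$ arises as $S\setminus\{i\}$ at most $n$ times. Its coefficient in the sum therefore remains at least
$$
\epsilon^{|S'|}\Big(1-\frac{n\epsilon}{1-p}\Big)\ge0 .
$$
All coefficients are now nonnegative. Comparing total masses shows that, with the factor $(q/p)^n$, they sum to one.

Finally, take $d$ independent copies. Let $\mathcal C$ be the words with at most one minus sign in each of the $d$ groups of $n$ coordinates. Its VC dimension is $d$. ∎

**Lemma 5 (Longer Disguise).** *If $d\ge16$ and $\lambda\le2^{-13}$, there is a disguise of error at most $1/4$ and length $m=\lfloor d\log(1/\lambda)/(48\lambda)\rfloor$.*

*Proof.* Draw $N=\lceil\lambda^{-d/8}\rceil$ words with independent entries, each equal to $-1$ with probability $2\lambda/(1+2\lambda)$. Let $\Pi$ pick one of them uniformly and set $\mu\equiv\mu_+$. Let $\mathcal C$ consist of these words and the all-plus word.

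Since $\mathbb E[\mu_+c(i)]=\mu_-$, the label law of one random word has expectation $Q$. By independence of the words,
$$
\mathbb E\,\chi^2(P\|Q)\le\frac1N\Big(1+\frac{\mu_+^2-\mu_-^2}{1-\mu_-^2}\Big)^m\le\frac{\exp(3\lambda m)}N\le\lambda^{d/16}\le\frac1{16}.
$$
So with probability at least $3/4$ we have $\chi^2(P\|Q)\le1/4$, and then $\mathrm{TV}(P,Q)\le1/4$.

If $\mathcal C$ shatters a given set of $d$ coordinates, at least $2^{d-1}$ of the random words have $d/2$ or more minus signs there. One word does so with probability at most $2^d(2\lambda)^{d/2}=(8\lambda)^{d/2}$. Our assumptions give $N(8\lambda)^{d/2}\le\lambda^{d/4}$ and $\binom md\le\lambda^{-2d}$. Hence some set of $d$ coordinates is shattered with probability at most
$$
\lambda^{-2d}\big(\lambda^{d/4}\big)^{2^{d-1}}<\tfrac12 .
$$
Some choice of the words therefore has both required properties. ∎

**Lemma 6 (Reusing a Disguise).** *A disguise of length $m$ and error at most $1/4$ gives $\mathcal M^*_{T,1}\ge\frac38\min\{T,Lm\}$. One of error zero also gives $\mathcal M^*_{T,R}\ge\frac12\min\{T,Rm\}$.*

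*Proof.* Fix a number $n$ of phases. The points are pairs $(u,i)$, where $i\in[m]$ and the *node* $u$ is a sequence of fewer than $n$ words of $\mathcal C$. For $c=(c_1,\dots,c_n)\in\mathcal C^n$, define
$$
f_c(u,i)=\begin{cases}c_j(i)&\text{if }u=(c_1,\dots,c_{j-1})\text{ for some }j,\\+1&\text{otherwise.}\end{cases}
$$
Let $\mathcal F$ be the class of all $f_c$.

We check that $\mathrm{VC}(\mathcal F)\le d$. A shattered set admits the all-minus labeling, so its nodes lie on one path. A minus sign at a node determines $f_c$ at all its proper prefixes. A shattered set therefore lies in a single node, where the patterns of $\mathcal F$ are those of $\mathcal C$.

*Exogenous streams.* Take $n=L$. Let $\mathcal G$ consist of the $2^L$ functions $g_a(u,i)=a_{|u|+1}$, for $a\in\{\pm1\}^L$. Its Littlestone dimension is at most $L$.

Draw $a$ uniformly. Independently for each $j$, draw $(c_j,\mu_j)\sim\Pi$ if $a_j=+1$, and take $c_j\equiv+1$ and $\mu_j\equiv\mu_-$ otherwise. The instance is $f^*=f_c$, $g^*=g_a$ and $\mu(u,i)=\mu_{|u|+1}(i)$. Phase $j$ shows the $m$ points of the node $(c_1,\dots,c_{j-1})$. The whole stream is fixed before any label is drawn.

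The covariates through phase $j$ and the labels of earlier phases are independent of $a_j$. Given them, the labels of phase $j$ have law $P$ if $a_j=+1$ and $Q$ if $a_j=-1$. Each decision in that phase is therefore wrong with probability at least $\frac12(1-\mathrm{TV}(P,Q))\ge\frac38$.

*Streams with feedback.* Take $n=R$, and let $\mathcal G$ be the two constant functions, each chosen with probability $1/2$. Again phase $j$ shows the node $(c_1,\dots,c_{j-1})$.

- If $g^*\equiv+1$, draw all $(c_j,\mu_j)$ independently from $\Pi$, and define $f^*$ and $\mu$ as above.
- If $g^*\equiv-1$, take $f^*\equiv+1$ and $\mu\equiv\mu_-$. After phase $j$, the environment reads its labels. It draws $c_j$ from the conditional law of the word given these labels in the experiment of Definition 5.

This uses at most $R$ batches. Since $P=Q$, the pairs formed by $c_j$ and the labels of phase $j$ are i.i.d. with the same law in both cases. The observations are thus independent of $g^*$, and each decision is wrong with probability $1/2$. ∎

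**Completing the lower bounds.** Lemmas 4 and 6 give
$$
\mathcal M^*_{T,1}\gtrsim\min\{T,Ld/\lambda\},\qquad\mathcal M^*_{T,R}\gtrsim\min\{T,Rd/\lambda\}.\tag{3}
$$

Next we show that
$$
\mathcal M^*_{T,1}\gtrsim L\lambda^{-2}\log(T/L).\tag{4}
$$
Put $n=T/L\ge\lambda^{-3}$, $N=\lceil3n^{1/6}\rceil$ and $k=\lfloor\log N/(24\lambda^2)\rfloor$. Then $N\ge4$ and $Nk\le N^2n^{2/3}/24\le n$.

If $k=0$, then $\lambda^{-2}\log n\le144$, and (4) follows from (3). Otherwise take $\mathcal X=[L]\times[N]$ and a single predictor. Let $\mathcal G$ consist of the selectors that equal $+1$ at exactly one point of each row, so that $\mathrm{Ldim}(\mathcal G)\le L$. Apply Lemma 3 independently in each row, with $a=-1$ and $\chi\le16\lambda^2/3$. The other rows supply only independent randomness, so the expected total is at least $Lk/8$. This proves (4).

It remains to show that $\mathcal M^*_{T,1}\gtrsim\min\{T,Ld\lambda^{-1}\log(1/\lambda)\}$. For $\lambda>2^{-13}$ this follows from (3), and for $d<16$ it follows from (4). In all other cases it follows from Lemmas 5 and 6. Together with $\mathcal M^*_{T,R}\ge\mathcal M^*_{T,1}$, these estimates give both lower bounds of Theorem 2. ∎

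### A.3 Proof of Theorem 1 and the upper bounds in Theorem 2

Fix an instance and an environment. Let $\mathcal H_t$ be the $\sigma$-field of everything determined just before $y_t$ is drawn. It includes the length and all the covariates of the current batch.

For an interval $I$, define its *capacity* $n_I$ in one of two ways.

- **Case I ($D\ge v$).** Let $n_I$ be $D$ times the number of batches that meet $I$.
- **Case II ($D\ge\ell$).** Let $n_I=D$.

Let the epochs be $I_1,\dots,I_K$, where the last may be cut off by the horizon. Let $s_k$, $\pi_k$ and $h_k$ be the first round, the prior and the vote of epoch $k$. Let $I_k'$ be $I_k$ without its last round. Define
$$
\rho_k=\mathrm{Eq}(\pi_k,I_k),\qquad\rho'_k=\mathrm{Eq}(\pi_k,I'_k),\qquad\pi_{k+1}=\tfrac12(\rho_k+\rho'_k),
$$
also for $k=K$. Put
$$
u_k=\max\big\{\rho_k[\mathrm{dist}_{I_k}(g^*,\cdot)],\ \rho'_k[\mathrm{dist}_{I'_k}(g^*,\cdot)]\big\},\qquad U=\mathbb E\sum_{k\le K}u_k\le T .
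$$

*Step 1: mistakes within an epoch.* The epoch did not end before its last round, so $\rho'_k[\mathrm{dist}_{I'_k}(h_k,\cdot)]<10b$. By the triangle inequality, it contains at most $1+10b+u_k$ mistakes. Since $b\ge1$,
$$
\mathbb E[\text{mistakes}]\le11b\,\mathbb EK+U.\tag{5}
$$

*Step 2: the number of epochs.* If $h_k(x_\tau)=g^*(x_\tau)$, then $p_\tau=\rho_k\{e:e_\tau\ne g^*(x_\tau)\}$. Given everything before the draw, the report ending epoch $k$ is therefore false with probability at most $u_k/(10b)$. There are at least $K-1$ reports, so Lemma 2 gives
$$
\mathbb EK\le6L+\frac U{2b}.\tag{6}
$$

*Step 3: the errors of the weights.* Take the variables $J_s(e)$ from Lemma 8 below, and put $Z_k=\pi_k[\exp(4\gamma J_{s_k})]$.

On each run, some expert $e^*$ agrees with $g^*$ in every round. It may depend on the run, which is harmless because the next two inequalities hold run by run. Apply Lemmas 7 and 8 to whichever of $I_k$ and $I_k'$ attains $u_k$. Since $\pi_{k+1}\ge\frac12\max\{\rho_k,\rho_k'\}$ and $n_{I'_k}\le n_{I_k}$,
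$$
\log\frac{\pi_{k+1}(e^*)}{\pi_k(e^*)}\ge\gamma u_k-\log2-2\gamma\kappa\,n_{I_k}-\log Z_k .
$$
The left sides sum to at most $\log|\mathcal E|\le H$. Hence
$$
\sum_ku_k\le\frac1\gamma\Big(H+K\log2+\sum_k\log Z_k\Big)+2\kappa\sum_kn_{I_k}.\tag{7}
$$

The event that epoch $k$ starts in round $s$ belongs to $\mathcal H_s$, and on it $\pi_k$ is $\mathcal H_s$-measurable. Lemma 8 and Jensen's inequality therefore give $\mathbb E\sum_{k\le K}\log Z_k\le(\log4)\,\mathbb EK$.

In Case I, at most $K+R-1$ pairs of an epoch and a batch intersect, so $\sum_kn_{I_k}\le D(K+R)$. In Case II the sum equals $DK$. Put $\Gamma=H/\gamma+2\kappa DR$ in Case I and $\Gamma=H/\gamma$ in Case II. Taking expectations in (7),
$$
U\le\Gamma+b\,\mathbb EK.\tag{8}
$$

*Step 4: combining the bounds.* Inequalities (6) and (8) give $U\le2\Gamma+12bL$. Then (5) and (6) give
$$
\mathbb E[\text{mistakes}]\le13\Gamma+144\,bL .
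$$
Since $H\ge L\log2$, this proves Theorem 1.

For the upper bounds in Theorem 2, take $D=d$. Use that $L\log(eT/L)$ increases with $L$ on $[1,T]$, and that there are never more than $T$ mistakes. A selector class of dimension zero has one member and causes no mistakes. ∎

### A.4 Proof of Theorem 3

Theorem 1 gives the $O(1)$ and $O(\log T)$ bounds. Random guessing gives the upper bound $T/2$. Four lower bounds remain.

*The case $L=\infty$.* Take a uniformly random path in a tree of depth $T$ for $\mathcal G$. Let $g^*$ realize it, and show its points in order. Fix $f^*$ and put $\mu=\frac12+\lambda g^*$. This stream is exogenous, and $g^*(x_t)$ is a fair sign independent of everything seen when $\hat g_t$ is chosen.

*The case $v=\infty$.* Take $T$ points shattered by some $\mathcal P_{g'}$ and show them in order. With probability $1/2$, let $g^*=g'$ and let $f^*$ be arbitrary. Otherwise draw a uniform labeling, and let $(f^*,g^*)$ be a pair that realizes it in $\mathcal P_{g'}$. Put $\mu=\mathbb 1\{g^*=+1\}$. The labels are uniform in both cases, while the correct decisions are opposite in every round.

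*The case $\ell=\infty$, on adaptive streams.* Take a tree of depth $T$ for some $\mathcal P_{g'}$, and again put $\mu=\mathbb 1\{g^*=+1\}$. With probability $1/2$, let $g^*=g'$. Otherwise let $(f^*,g^*)$ realize a uniformly random path. In both cases the environment descends the tree along the observed labels. The learner sees a uniformly random path either way, and the correct decisions are opposite.

*The case of infinite $\mathcal G$ with $L<\infty$.* We extract a star by a standard Ramsey argument. Put $V_0=\mathcal G$. Given an infinite $V_{i-1}$, choose a point $z_i$ at which its members do not all agree. Choose a sign $a_i$ for which $V_i=(V_{i-1})_{z_i,a_i}$ is infinite, and choose $g_i\in V_{i-1}\setminus V_i$. Then $g_i(z_j)=a_j$ for $j<i$, and $g_i(z_i)=-a_i$.

By the infinite Ramsey theorem, there is an infinite subsequence on which all $a_i$ equal some $a$, and $g_i(z_j)$ takes a single value for $i<j$. If this value were $-a$, the class would contain infinitely many nested thresholds, forcing $L=\infty$. So the value is $a$.

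Now apply Lemma 3 with $N=\lfloor\sqrt T\rfloor$ and $k=\lfloor(\log N)/(4\chi)\rfloor$. Here $\chi$ is finite because $\lambda<1/2$. For large $T$ we have $Nk\le T$, and the lemma gives $\Omega(\log T)$ mistakes on an exogenous stream. ∎

### A.5 Proof of Corollary 1

The upper bound follows from Theorem 1, since $v\le d+1$. Two selectors differ at some $x'\in\mathcal X'$, so some disputed class realizes all halfspaces on $\mathbb R^d\times\{x'\}$. Hence $\ell=\infty$, and $\mathcal M_{T,T}=T/2$ by Theorem 3.

For the lower bound, draw $\theta_1,\dots,\theta_d$ independently and uniformly from $[1,2]$. Let $f^*=+1$ exactly on $\{z\in\mathbb R^d:\sum_iz_i/\theta_i\ge1\}$. Let $z_{j,i}$ be the point of the $i$-th axis at the midpoint of the dyadic interval of length $2^{1-j}$ containing $\theta_i$. This point depends only on the first $j-1$ binary digits of $\theta_i-1$, and $f^*(z_{j,i})$ encodes the $j$-th digit.

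Let $g^*$ realize a uniformly random path $x'_1,\dots,x'_L$ in a tree for $\mathcal G$, and put $\mu=\mathbb 1\{g^*=+1\}$. Phase $j$ shows $(z_{j,i},x'_j)$ for $i=1,\dots,d$. Given the earlier phases and the current covariates, $g^*(x'_j)$ is a fair sign, and the $d$ labels are independent fair signs under either of its values. So every decision in the $L$ phases is wrong with probability $1/2$.

For the last claim, fix $g^*$ and $x'$ with $g^*(x')=+1$, and show $(z_{t,1},x')$ in round $t$. Each label is a new binary digit of $\theta_1-1$. ∎

## B Technical Lemmas

For $e\in\mathcal E$, write
$$
W_I(e)=\mathrm{dist}_I(g^*,e)-A_I(g^*,e).
$$

**Lemma 7 (Equilibrium Inequality).** *The distribution $\rho=\mathrm{Eq}(\pi,I)$ exists and is unique. If $e^*\in\mathcal E$ agrees with $g^*$ on $I$, then*
$$
\log\frac{\rho(e^*)}{\pi(e^*)}\ \ge\ \gamma\,\rho[\mathrm{dist}_I(g^*,\cdot)]-\log\pi[\exp(\gamma W_I)].
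$$

*Proof.* Existence follows from Brouwer's fixed point theorem, and every solution is positive. For two solutions $\rho$ and $\tilde\rho$, antisymmetry gives
$$
\sum_e(\rho(e)-\tilde\rho(e))\log\frac{\rho(e)}{\tilde\rho(e)}=\gamma(\rho-\tilde\rho)^\top A_I(\rho-\tilde\rho)=0 .
$$
Every term on the left is nonnegative, so $\rho=\tilde\rho$.

By definition, $\log(\rho(e)/\pi(e))=\gamma\rho[A_I(e,\cdot)]+c$ for a constant $c$. Averaging over $e\sim\rho$ and using $\rho^\top A_I\rho=0$ shows that $c=\mathrm{KL}(\rho\|\pi)$. Therefore
$$
\log\frac{\rho(e^*)}{\pi(e^*)}=\gamma\rho[\mathrm{dist}_I(g^*,\cdot)]-\big(\gamma\rho[W_I]-\mathrm{KL}(\rho\|\pi)\big).
$$
By Jensen's inequality, the last bracket is at most $\log\pi[\exp(\gamma W_I)]$. ∎

**Lemma 8 (The True Selector Wins Long Matches).** *In either case of Section A.3, for every round $s$ and expert $e$ there is a random variable $J_s(e)\ge0$ such that*
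$$
W_{[s,t]}(e)\le2\kappa\,n_{[s,t]}+4J_s(e)\quad\text{for all }s-1\le t\le T,
$$
*and $\mathbb E[\exp(4\gamma J_s(e))\mid\mathcal H_s]\le4$.*

*Proof.* All probabilities are conditional on $\mathcal H_s$. Since $\lambda<1/2$, the choice of $\kappa$ ensures that
$$
1+\log z\le\frac{\lambda z}{64}\ \text{ for }z\ge\kappa,\qquad\sum_{j\ge\kappa}\exp\Big(-\frac{\lambda j}{128}\Big)\le1.\tag{9}
$$

Put $\sigma_i=y_if^*(x_i)$ and $\mu_i=\mu(x_i)=\mathbb E[\sigma_i\mid\mathcal H_i]$. Let $B_t^+$ and $B_t^-$ be the rounds $i\in[s,t]$ at which $e_i\ne g^*(x_i)$, with $g^*(x_i)=+1$ and $g^*(x_i)=-1$ respectively. Then
$$
W_{[s,t]}(e)=2|B_t^+|\,\mathbb 1\{B_t^+\text{ fails}\}+2|B_t^-|\,\mathbb 1\{B_t^-\text{ passes}\}.
$$
Call $B_t^+$ *bad* if it fails. Call $B_t^-$ *bad* if it passes and $|B_t^-|\ge\kappa\,n_{[s,t]}$. Let $J=J_s(e)$ be the largest size of a bad set, or zero if there is none. The first assertion follows. We now bound $\mathbb P(J\ge u)$ for $u>0$.

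*Informative sets.* By Hoeffding's lemma,
$$
\exp\sum_{i\in B_t^+}\Big(-\lambda\big(\sigma_i-\tfrac12\big)+\frac{\lambda^2}2\Big)
$$
is a supermartingale in $t$. If $B_t^+$ fails, then $\sum_{i\in B_t^+}(\sigma_i-\frac12)<0$, because $f^*\in\mathcal F$. By Ville's inequality, some $B_t^+$ of size at least $u$ fails with probability at most $\exp(-\lambda^2u/2)$.

*Uninformative sets.* For $i\in B_T^-$, put $\delta_i=\frac12-\mu_i\ge\lambda$ and $\xi_i=2\sigma_i+\delta_i/2$. The conditional mean of $\xi_i$ is $\frac14+\frac32\mu_i\ge\frac14$. Hoeffding's lemma gives
$$
\mathbb E[\exp(-\xi_i/8)\mid\mathcal H_i]\le1.\tag{10}
$$
For $f\in\mathcal F$, let $w_i=\mathbb 1\{f(x_i)\ne f^*(x_i)\}$. Then
$$
y_if(x_i)-\tfrac12=(\sigma_i-\mu_i)-\delta_i-2w_i\sigma_i\le\big(\sigma_i-\mu_i-\tfrac\lambda4\big)+\big(-w_i\xi_i-\tfrac\lambda4\big).
$$
So if $B=B_t^-$ passes, one of the following holds:

- (a) $\sum_{i\in B}(\sigma_i-\mu_i)\ge\lambda|B|/4$;
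- (b) $-\sum_{i\in B}w_i\xi_i\ge\lambda|B|/4$ for some $f\in\mathcal F$.

For (a), apply Ville's inequality to $\exp\sum_{i\in B_t^-}\big(\frac\lambda4(\sigma_i-\mu_i)-\frac{\lambda^2}{32}\big)$. It shows that (a) occurs at some size at least $u$ with probability at most $\exp(-\lambda^2u/32)$.

For (b), fix an integer $j\ge\kappa$. Let $F_j$ be the event that (b) holds for some $t$ with $|B_t^-|=j\ge\kappa\,n_{[s,t]}$. On this event, with $n=n_{[s,t]}$, (9) gives
$$
\binom j{\le n}\le\exp(\lambda j/64).\tag{11}
$$
Let $S$ consist of the first $j$ rounds of $B_T^-$, or all of them if there are fewer. The outputs of $e$ agree with some $g\in\mathcal G$. Hence the covariates in $S$ lie in $\{g=+1,\ g^*=-1\}$, and their labeling by any $f\in\mathcal F$ is realizable in $\mathcal P_{g^*}$.

**Case I.** Let $S_\alpha$ be the part of $S$ in batch $\alpha$. Let $\mathcal W_\alpha$ be the set of patterns $(w_i)_{i\in S_\alpha}$ produced by $\mathcal F$. Both sets are determined when the batch starts, because $e$ depends only on covariates. By (10),
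$$
\Phi_t=\prod_\alpha\frac1{|\mathcal W_\alpha|}\sum_{w\in\mathcal W_\alpha}\exp\Big(-\frac18\sum_{i\in S_\alpha,\ i\le t}w_i\xi_i\Big)
$$
is a supermartingale started at one, since the factors of future batches equal one. On $F_j$, at most $n/D$ of the sets $S_\alpha$ are nonempty. Sauer's lemma then gives
$$
\prod_\alpha|\mathcal W_\alpha|\le\prod_\alpha\binom{|S_\alpha|}{\le D}\le\binom j{\le n}.
$$

**Case II.** Run the $\binom j{\le D}$ experts of Lemma 1 for $\mathcal P_{g^*}$ on the covariates in $S$. For each of them, let $w_i$ indicate that its output differs from $f^*(x_i)$. This indicator is $\mathcal H_i$-measurable. Let $\Phi_t$ be the average over these experts of $\exp(-\frac18\sum_{i\in S,\,i\le t}w_i\xi_i)$. By (10), it is again a supermartingale started at one. On $F_j$, the pattern of the predictor in (b) is one of the $\binom j{\le n}$ patterns being averaged.

In both cases, (b) and (11) show that on $F_j$
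$$
\Phi_T\ge\exp(\lambda j/32)\Big/\binom j{\le n}\ge\exp(\lambda j/64).
$$
Markov's inequality gives $\mathbb P(F_j)\le\exp(-\lambda j/64)$. By (9), the sum of these probabilities over $j\ge\max\{u,\kappa\}$ is at most $\exp(-\lambda u/128)\le\exp(-\lambda^2u/64)$.

Adding the three bounds gives $\mathbb P(J\ge u)\le3\exp(-\lambda^2u/64)=3\exp(-8\gamma u)$. Therefore
$$
\mathbb E\exp(4\gamma J)\le1+\int_0^\infty4\gamma\exp(4\gamma u)\cdot3\exp(-8\gamma u)\,du=4 .\qquad∎
$$
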